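# THE PRICE OF INDIVISIBILITY IN ONLINE REUSABLE RESOURCE ALLOCATION WITH KNOWN DURATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much revenue an online platform loses because requests for a reusable resource cannot be served fractionally. Requests are chosen by an oblivious adversary, durations are known on arrival and are integers at most $\lambda$, and the capacity is $k$ times the largest demand. We show that every fractional online policy can be rounded online with relative loss $O(\sqrt{\log\lambda}\,\log k/k)$, for any horizon and any rewards. Independent rounding guarantees $O(\sqrt{\log k/k})$. For flexible requests, whose duration depends on the amount allocated, we prove a matching lower bound whenever $4k\le\lambda\le 2^{k^{1-\gamma}}$ for a fixed $\gamma>0$. For accept/reject requests with $4k\le\lambda\le k^{O(1)}$, the optimal loss is $\Theta(\log^{3/2}k/k)$. With one such request per round, $O(\log^{3/2}\lambda)$ spare units permit rounding with no loss, and this is optimal for the worst capacity.

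## 1 INTRODUCTION

A platform that rents out GPUs or rooms commits capacity to each job for a period of time, without knowing which jobs will follow. Policies for this problem are much easier to design when a job can be accepted in part, or split between several ways of serving it. The sharpest guarantees are therefore often stated in the limit of infinite capacity (Ekbatani et al., 2025). An actual platform has finite capacity and must choose one action per job.

Our starting point is the adversarial model of Anonymous (n.d.). In its binary version, each job is accepted or rejected. In its flexible version, the platform also chooses how much resource to allocate, and larger allocations finish sooner. That work handles flexibility by fixing one random allocation size. This costs a logarithmic factor, which it shows is unavoidable with a fixed size. A fractional policy can instead mix sizes freely. This raises a question that precedes the choice of any particular algorithm: *how much of a fractional online policy's revenue can an integral online policy keep?*

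Let $k$ be the ratio of the capacity to the largest demand. Independent rounding loses an $O(\sqrt{\log k/k})$ fraction of the revenue. For unit demands, Nekouyan et al. (2025) show that no loss is necessary when all durations are equal, and that some loss is necessary when they vary. To our knowledge, the order of that loss was unknown.

**Our results and techniques.** Suppose that durations are known integers at most $\lambda$ and that the adversary is oblivious. Theorem 1 rounds any fractional policy with loss

$$O\!\left(\frac{\sqrt{\log\lambda}\,\log k}{k}\right).$$

When $\lambda$ is polynomial in $k$, this is nearly the square of the loss of independent rounding. The guarantee holds for each request and each option separately, and allows unequal demands and many resource pools. The algorithm cuts each job's time interval into a few pieces, using a search tree that it keeps rebalancing. It then balances the rounding errors on these pieces.

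Theorem 3 shows that the bound is tight in both parameters for flexible requests, when $4k\le\lambda\le2^{k^{1-\gamma}}$. The hard instances use only two allocation sizes. On them, a fractional online policy serves every request, and so does the integral offline optimum. The proof builds up rounding error over many phases, and uses the choice between a fast and a slow option to stop later phases from cancelling earlier errors.

For binary requests, Theorem 4 matches the upper bound when $4k\le\lambda\le k^{O(1)}$, and shows that a dependence on $\sqrt{\log\lambda}$ is necessary. Theorem 2 removes the loss altogether with $O(\log^{3/2}\lambda)$ spare units.

Finally, Theorem 5 transfers infinite-capacity guarantees to finite capacity. It also reduces flexible allocation to binary allocation, at the cost of the rounding loss and an additive one in the competitive ratio. The binary algorithm must tolerate simultaneous and scaled-down requests.

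## 2 RELATED WORK

Logarithmic competitive ratios for admission with known durations go back to Awerbuch et al. (1993) and Lipton & Tomkins (1994). Ekbatani et al. (2025) obtain the optimal leading constant as capacity tends to infinity. Goyal et al. (2020) round a fluid policy independently in a model with stochastic durations. Buchbinder et al. (2023) study lossless online rounding for matchings. The closest work on our question is that of Nekouyan et al. (2025), described above.

Our tools come from discrepancy theory. Following Alweiss et al. (2021), Kulkarni et al. (2024) obtain optimal online vector balancing, and Aden-Ali (2026) achieves it in linear time. Nikolov et al. (2026) combine such balancing with online matrix factorization. We follow this route with a factorization for intervals of bounded overlap. It uses reweighting in the spirit of Chazelle & Welzl (1989) and the rotations of weight-balanced trees (Nievergelt & Reingold, 1973). Rounding by repeated halving follows Lovász et al. (1986).

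The exponent $3/2$ is that of Tusnády's problem in the plane, where Wei (2026) matched the upper bound of Nikolov (2017). Lei (2026) obtains the same order for online thinning in one dimension. Our Lemma 3 adopts Wei's strategy of random points, gradual exposure, and a union bound over colorings. We need a one-sided exponential moment that can be multiplied across phases, so we give a separate proof. The binary-search instance in Theorem 4 follows a standard idea from online interval discrepancy (Jiang et al., 2019).

## 3 PROBLEM STATEMENT AND PRELIMINARY

**Problem setup.** One request arrives in each round $t\in[T]$, with a menu of options. An option specifies a pool, a size $x\in(0,x_{\max}]$, an integer duration $\ell\le\lambda$, and a nonnegative reward. The platform immediately rejects the request or picks one option, which occupies $x$ units of its pool in rounds $t,\dots,t+\ell-1$. Each pool has capacity at least $B$, which must never be exceeded. The request sequence is fixed independently of the platform's random choices.

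We scale so that $x_{\max}=1$ and $B=k$, and assume $k,\lambda\ge2$. The two models of Anonymous (n.d.) have a single pool of capacity $k$:

- **Binary requests** have one option.
- **Flexible requests** have an option for every $x\in[x_{\min},1]$, with a common reward $f_t$ and a non-increasing duration $\lambda_t(x)$.

Null requests, of reward zero, represent empty rounds. We write $\log$ for $\log_2$, and $c,C$ for positive absolute constants.

**Fractional policies.** A fractional policy is a deterministic online rule that gives request $t$ a measure $y_t$ of total mass at most one on its menu. Loads and rewards are averaged under $y_t$, and the averaged loads must respect the capacities. The allocation probabilities of any randomized policy form a fractional policy.

A randomized integral policy **$(s,\varepsilon)$-simulates** a fractional policy if, given $s\ge 0$ extra units of capacity, it earns in expectation at least $1-\varepsilon$ times the fractional reward on every sequence. The **price of indivisibility** is the infimum of the $\varepsilon\ge0$ for which every fractional policy can be $(0,\varepsilon)$-simulated. We denote it by $\varepsilon_{\rm bin}(k,\lambda)$ for binary requests. For flexible requests we write $\varepsilon_{\rm flex}(k,\lambda)$, taking the worst case over $x_{\min}$.

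**Online vector balancing.** Call $X$ *$\beta$-subgaussian* if $\mathbb E e^{\theta X}\le e^{\beta^2\theta^2/2}$ for all real $\theta$. By Hölder's inequality, these parameters add under sums, even of dependent variables.

**Fact 1** (Aden-Ali, 2026, Theorem 1 and Eq. (5)). *There is a randomized online algorithm that assigns signs $\sigma_i\in\{\pm1\}$ to any fixed sequence $v_1,v_2,\ldots\in\mathbb R^d$ with $\|v_i\|_2\le1$, such that $\langle u,\sum_{i\le j}\sigma_iv_i\rangle$ is $3\|u\|_2$-subgaussian for every $j$ and $u$. It takes $O(d)$ time per vector.*

We multiply all its signs by one independent uniform sign, so that each is unbiased. We call the result a *balancer*.

## 4 BALANCING-BASED ROUNDING ALGORITHMS

### 4.1 ONLINE INTERVAL PARTITION

We want each job to consist of few pieces, and each round to lie in few distinct pieces. Dyadic intervals give $O(\log\lambda)$ for both counts, which would lead to a loss of $O(\log\lambda\sqrt{\log k}/k)$. The next lemma lets the first count depend on the capacity instead.

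**Lemma 1.** *Let $D$ be a power of two. Intervals $I_i\subseteq[D]$ arrive online with numbers $q_i\in(0,1/2]$. A deterministic algorithm partitions each $I_i$ on arrival into $O(\log(1/q_i))$ intervals, called pieces. At all times, each $\tau\in[D]$ lies in at most*

$$1+17\Big(\log D+\sum_{i:\,\tau\in I_i}q_i\Big)$$

*distinct pieces, where the sum is over the intervals received so far.*

### 4.2 TOURNAMENT ROUNDING

Let $N$ be the least power of two with $N\ge k$. Divide time into blocks of $\lambda$ rounds. Jobs arriving in one block lie in a window of $D\le4\lambda$ rounds, with $D$ a power of two. Each block uses a fresh copy of Lemma 1 for each pool, and $\log N$ fresh independent balancers. Vectors have one coordinate for each pair consisting of a pool and a subinterval of the window.

---

**Algorithm 1** Tournament rounding of request $t$

1. Draw $N$ independent samples from $y_t$. The missing mass stands for rejection, which is given the zero vector.
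2. For each sampled option of size $x$, partition its time interval by Lemma 1 with $q=x/(2kN)$. Give it the vector equal to $x$ on its pieces in its pool, and zero elsewhere.
3. For $j=1,\dots,\log N$, pair the surviving samples in order. For each pair with vectors $v,v'$, send $(v-v')/(2V)$ to balancer $j$. Keep the first sample if the sign is $+1$, and the second otherwise.
4. Return the last survivor as the *winner*.

---

Here $V=C\sqrt{\log k}$ bounds the norms of the vectors, since $x^2\log(2kN/x)=O(\log k)$ for $x\le1$. The *virtual load* is the load that would result from serving every winner.

**Lemma 2.** *Suppose all fractional loads are at most $k$. The winner of request $t$ has law $y_t$. Fix a pool, a round $\tau$, a prefix of the requests, and $\eta\in[(k\lambda)^{-4},1/2]$. With probability at least $1-\eta$, the virtual load of that prefix in round $\tau$ exceeds its fractional load by at most*

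$$C\sqrt{\log\lambda\cdot\log k\cdot\log(1/\eta)}.$$

Our policy scales $y_t$ down slightly, runs Algorithm 1, and serves the winner if it fits.

**Theorem 1.** *For every fractional policy there is a randomized integral online policy, with the same capacities, such that for every request $t$ and measurable set $S$ of its options,*

$$\Pr[t\text{ is served with an option in }S]\ge(1-\varepsilon)\,y_t(S),\qquad \varepsilon=C\,\frac{\sqrt{\log\lambda}\,\log k}{k}.$$

*This also holds if several requests may arrive in a round.*

The scheme does not look at rewards. With one request per round, and apart from sampling, it uses a number of arithmetic operations per request that is polynomial in $k$, $\lambda$ and the number of pools.

### 4.3 LOSSLESS ROUNDING WITH SPARE CAPACITY

**Theorem 2.** *For binary requests, one per round, and any fractional policy, there is a randomized integral online policy with capacity $k+O(\log^{3/2}\lambda)$ that accepts each request with at least its fractional probability.*

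The proofs for this section are in Appendix A.

## 5 LOWER BOUNDS

Let $L=\min\{\log\lambda,k\}$. The following bounds hold regardless of computational power.

**Theorem 3** (Flexible requests). *Let $k$ be sufficiently large, $\lambda\ge4k$, and $x_{\min}=1/2$. There are a finite family of sequences, with nonzero rewards in $\{1,2k,4k^2\}$, and a fractional policy such that every $(s,\varepsilon)$-simulation on this family satisfies*

$$s+\varepsilon k\ge c\sqrt L\,\log(2k/L).$$

*On this family, the fractional policy and the integral offline optimum both collect all the reward.*

**Theorem 4** (Binary requests). *Let $k$ be sufficiently large and $\lambda\ge4k$. There is a fractional policy for unit-size binary requests such that every $(s,\varepsilon)$-simulation satisfies*

$$s+\varepsilon k\ge c\big(\log^{3/2}k+\sqrt L\big).$$

The proofs are in Appendix B. Taking $\varepsilon=0$ and $k=\lambda/4$ shows that Theorem 2 is optimal. Taking $s=0$ and comparing with Theorem 1 gives our main conclusion.

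**Corollary 1.** *Fix $\gamma\in(0,1)$. For sufficiently large $k$, with constants depending only on $\gamma$,*

$$\varepsilon_{\rm flex}(k,\lambda)=\Theta\!\left(\frac{\sqrt{\log\lambda}\,\log k}{k}\right)\quad\text{if }4k\le\lambda\le2^{k^{1-\gamma}},$$

$$\varepsilon_{\rm bin}(k,\lambda)=\Theta\!\left(\frac{\log^{3/2}k}{k}\right)\quad\text{if }4k\le\lambda\le k^{1/\gamma}.$$

**Remark on competitive ratios.** On any class of sequences, the optimal randomized ratio is at most $1/(1-\varepsilon)$ times the optimal fractional ratio, with $\varepsilon<1$ from Theorem 1. In the range of Corollary 1, Theorem 3 gives a class on which this order of $\varepsilon$ is attained. Other classes may have a smaller gap.

## 6 CONSEQUENCES FOR FINITE CAPACITY AND FLEXIBLE ALLOCATION

An algorithm is $\alpha$-competitive if its expected reward is at least $1/\alpha$ times the offline optimum.

**Theorem 5.** *Fix a class of sequences, and suppose that $\varepsilon$ from Theorem 1 is less than one.*

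*(a) Suppose that, for some integer $K\ge1$, an algorithm is $\alpha$-competitive when capacities are multiplied by $K$ and each request is repeated $K$ times in its round. Then there is an $\alpha/(1-\varepsilon)$-competitive algorithm at the original capacities.*

*(b) Suppose there is one pool, menus are finite, and all options of a request have the same reward. Suppose a binary algorithm is $\alpha$-competitive on all sequences, with any number of requests per round, of scaled options $(\theta f,\theta x,\ell)$. Here $0<\theta\le1$, and $(f,x,\ell)$ is the reward, size and duration of any option occurring in the class. Then there is an $(\alpha+1)/(1-\varepsilon)$-competitive algorithm for the class.*

The proof is in Appendix C. Part (b) is a fractional form of the first-fit reduction of Awerbuch et al. (2001). It avoids the logarithmic lower bound for fixed-size reductions because it varies the size between requests. Both parts use the exact allocation probabilities of the given algorithm, and we make no claim about the cost of computing them.

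## 7 CONCLUSION

We determined the order of the price of indivisibility for flexible requests with $4k\le\lambda\le2^{k^{1-\gamma}}$, and for binary requests with $4k\le\lambda\le k^{O(1)}$. For larger $\lambda$, our lower bounds are within a factor $O(\log k)$ of the better of Theorem 1 and independent rounding. It remains open whether binary requests are strictly easier to round than flexible ones when durations are superpolynomial. We have not optimized constants, and the lower bounds are meaningful only asymptotically.

## A PROOFS FOR RESULTS IN SECTION 4

### A.1 PROOF OF LEMMA 1

Maintain a full binary tree with leaves $1,\dots,D$ in order, initially complete. Identify each node with its interval of leaves. Each point $\tau$ has a counter $\mathrm{ct}(\tau)$, initially $1+\log D$. It will always bound the number of distinct intervals containing $\tau$ that have ever been nodes or pieces. Define

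$$w(\tau)=(12/11)^{\mathrm{ct}(\tau)}\;2^{\mathrm{depth}(\tau)}\prod_{i:\,\tau\in I_i}(1-q_i),$$

where the product is over processed intervals. Extend $w$ additively to sets.

We will ensure that the total weight never increases. It starts at $4^{\log D}(12/11)^{1+\log D}$. Since $1-q\ge4^{-q}$ for $q\in[0,1/2]$ and $(12/11)^{16}>4$, this implies

$$\mathrm{ct}(\tau)\le1+\log D+16\Big(\log D+\sum_{i:\,\tau\in I_i}q_i\Big),\tag{1}$$

which gives the claimed bound.

**Step 1: Rotations.** Suppose a node $u$ has a child $R$ with $w(R)\le w(u)/12$, and its other child is internal. Call the children of the latter $A$ and $M$, with $M$ adjacent to $R$. Up to reflection, $u=((A,M),R)$.

- If $w(A)\ge w(u)/3$, replace $u$ by $(A,(M,R))$.
- Otherwise $w(M)>7w(u)/12$. If $M$ has children $M_1,M_2$, replace $u$ by $((A,M_1),(M_2,R))$.

After either rotation, increment all counters in $u$. Each point lies in at most one new node, so the counters remain valid. Leaves of weight at least $w(u)/3$ move up one level, those of $R$ move down one level, and the others stay. The new weight of $u$ is therefore at most

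$$\tfrac{12}{11}\big(1-\tfrac16+\tfrac1{12}\big)w(u)=w(u).$$

Before processing an interval, rotate until no rotation applies. This terminates by (1), because each rotation increments a counter. The resulting tree has two properties.

**(P1)** A child $R$ of $u$, together with the adjacent point of its sibling, has weight at least $w(u)/12$.

**(P2)** Every internal grandchild of $u$ has weight at most $\frac{11}{12}w(u)$.

For (P2), let $R$ be the child not containing that grandchild. Both properties are immediate if $w(R)>w(u)/12$. Otherwise, either the sibling of $R$ is a leaf, or $M$ is a leaf with $w(M)>7w(u)/12$ and $w(A)<w(u)/3$. Both properties hold in these cases too.

**Step 2: Partitioning $I=[a,b]$ with parameter $q$.** If $a=b$, use that leaf. Otherwise follow the paths to $a$ and $b$ from the two children of their lowest common ancestor. The interval consists of $\{a\}$, $\{b\}$, and the nodes hanging off these paths on the inner side.

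Let $R_1,R_2,\dots$ be these nodes on the path to $a$, from the top, and let $p_j$ be the parent of $R_j$. The sibling of $R_1$ contains $a$, so its point adjacent to $R_1$ lies in $I$. By (P1), $w(p_1)\le12w(I)$. By (P2), $w(p_{j+2})\le\frac{11}{12}w(p_j)$.

Let $J=2\lceil\log_{12/11}(12/q)\rceil$. Use $\{a\}$ and the existing nodes among $R_1,\dots,R_J$ as pieces. Any remaining $R_j$ are contiguous, and we merge them into one piece. This piece lies in $p_{J+1}$, so its weight is at most $q\,w(I)$. Treat $b$ symmetrically. There are $O(\log(1/q))$ pieces in all.

Increment the counters on the merged pieces, of which there are at most two, and apply the factor $1-q$ on $I$. The weight of $I$ is multiplied by at most $(1+2q/11)(1-q)\le1$. $\square$

### A.2 PROOF OF LEMMA 2

Condition on all samples and on the balancers of levels below $j$. The input to each level-$j$ balancer is then fixed, so Fact 1 applies and its signs are unbiased. Each sample thus wins with probability $1/N$, and the winner has law $y_t$.

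Let $Y\le k$ be the fractional load in question. Let $Y_j$ be the corresponding load of the samples surviving level $j$, each weighted by $2^j/N$. Then $Y_{\log N}$ is the virtual load.

**Step 1: Sampling.** The variable $Y_0$ is a sum of independent terms in $[0,1/N]$, with mean $Y$ and variance at most $Y/N\le1$. For $r=2\ln(2/\eta)$, Bernstein's inequality gives

$$\Pr[Y_0>Y+r]\le e^{-r^2/(2+r)}\le\eta/2.$$

Fix samples with $Y_0\le Y+r$.

**Step 2: Halving.** At most two blocks contribute to round $\tau$. For one of them, let $u$ be the indicator vector of the pieces in our pool that contain $\tau$ and were produced by the prefix. For each sample of the prefix in this block, with vector $v$, its load at $\tau$ is $\langle u,v\rangle$.

The parameters $q$ of the samples covering $\tau$ sum to at most $Y_0/(2k)=O(\log\lambda)$. Lemma 1 therefore gives $\|u\|_2^2=O(\log\lambda)$. The block contributes

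$$\frac{2^{j-1}}N\Big\langle u,\sum_{\text{pairs}}\sigma\,(v-v')\Big\rangle$$

to $Y_j-Y_{j-1}$, where the pairs form a prefix of the input of balancer $j$. By Fact 1, this is $(2^{j-1}/N)\,6V\|u\|_2$-subgaussian.

Summing over levels and both blocks, $Y_{\log N}-Y_0$ is $O(\sqrt{\log\lambda\log k})$-subgaussian. It exceeds $C\sqrt{\log\lambda\log k\log(1/\eta)}$ with probability at most $\eta/2$. The term $r$ is of at most the same order, because $\log(1/\eta)\le8\log\lambda\log k$. $\square$

### A.3 PROOF OF THEOREM 1

Rescale each pool to have capacity exactly $k$. Sizes remain at most one. Let $\eta=1/(kN)$, and let $s-1$ be the bound in Lemma 2, so that $s=O(\sqrt{\log\lambda}\log k)$. If $s\ge k$, there is nothing to prove.

Otherwise run Algorithm 1 on $y'_t=(1-s/k)y_t$, and serve each winner if it fits in the current round. Loads cannot rise without a new arrival, so this is feasible.

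Fix a request $t$. Let $E_p$ be the event that the virtual load of earlier requests on pool $p$ currently exceeds $k-1$. Their fractional load is at most $k-s$, so $\Pr[E_p]\le\eta$. A winner in pool $p$ can fail to fit only on $E_p$, and $E_p$ is independent of the samples of request $t$. A union bound over these $N$ samples gives

$$\Pr[\text{the winner is in }S\text{ and does not fit}]\le N\eta\,y'_t(S)=y'_t(S)/k.$$

The theorem follows with $\varepsilon=(s+1)/k$. Neither this argument nor Lemma 2 limits the number of arrivals per round. $\square$

### A.4 PROOF OF THEOREM 2

Here $y_t\in[0,1]$ is a number. Always accept requests with $y_t>1-1/\lambda$. Apply Algorithm 1 to the others, with $y'_t=y_t/(1-1/\lambda)$. At most $\lambda$ requests overlap, so we may use Algorithm 1 and Lemma 2 with $\lambda$ in place of $k$. Let $s=O(\log^{3/2}\lambda)$ be the resulting bound for $\eta=1/(N\lambda^2)$.

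Serve the winner of request $t$ unless, in one of the rounds $t,\dots,t+\lambda-1$, the virtual load of earlier rounded requests exceeds their $y'$-load by more than $s$. This event has probability at most $\lambda\eta$ and is independent of the current samples. As in A.3, the acceptance probability is at least $(1-N\lambda\eta)y'_t=y_t$.

Fix a round, and consider the last served rounded request covering it. Its acceptance test shows that the rounded requests use at most their $y'$-load plus $s+1$ in that round. Raising $y_t$ to $y'_t$ or to $1$ adds at most $1/\lambda$ per request, hence at most $1$ in total. The load is at most $k+s+2$. $\square$

## B PROOFS FOR RESULTS IN SECTION 5

### B.1 ONE PHASE

Let $H=4^h$ and $n=hH$. Draw $X_1,\dots,X_n$ uniformly from $[H]$ and $R$ uniformly from $[n]$, all independently. Given signs $\sigma\in\{\pm1\}^n$ and $\theta>0$, define

$$F_r(z)=\sum_{i\le r}\sigma_i\,\mathbb I\{X_i\ge z\},\qquad \psi(F)=\ln\big(\operatorname{avg}e^{\theta F}\big)-\theta\operatorname{avg}F,$$

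where averages are over $z\in[H]$. Note that $0\le\psi(F)\le\theta(\max F-\operatorname{avg}F)$.

**Lemma 3.** *There are constants $c_0\in(0,1]$ and $h_0\in\mathbb N$ such that the following holds for $h\ge h_0$ and $0<\theta\le h^{-1/2}$. If $\sigma$ is any function of $(X_1,\dots,X_n)$, then*

$$\Pr[\psi(F_R)\ge c_0\theta^2h^2]\ge24/25.$$

*Proof.* **Step 1: Decomposition.** Consider the complete $4$-ary tree on $[H]$. A node $I$ at level $\ell\in\{0,\dots,h-1\}$ has children $I_1,\dots,I_4$ from left to right. Put

$$\Lambda_I=\ln\operatorname{avg}_{z\in I}e^{\theta F_r(z)},\qquad\Delta_I(r)=\Lambda_{I_1}-\Lambda_{I_3}.$$

Grouping the children as $\{I_1,I_3\}$ and $\{I_2,I_4\}$, concavity of the logarithm gives $\Lambda_I\ge\frac14\sum_j\Lambda_{I_j}+\frac12\ln\cosh(\Delta_I(r)/2)$. Telescoping,

$$\psi(F_r)\ge\frac12\sum_{\ell=0}^{h-1}\ \operatorname{avg}_{I\text{ at level }\ell}\ \ln\cosh\big(\Delta_I(r)/2\big).\tag{2}$$

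A point outside $I$, or in $I_4$, shifts $F_r$ equally on $I_1$ and $I_3$. A point in $I_2$ shifts it on $I_1$ only. Hence

$$\Delta_I(r)=\theta\sum_{i\le r:\,X_i\in I_2}\sigma_i+G_I(r),\tag{3}$$

where $G_I(r)$ depends only on the indices, signs and positions of the points in $I_1\cup I_3$.

Let $\kappa=8^{-100}/5$ and $g_\ell=h4^\ell$. For $I$ at level $\ell$, call the pair $(I,r)$:

- *flat* if $|\Delta_I(r)|\le\kappa\theta\sqrt h$;
- *rich* if $r\ge g_\ell$ and at least $h/4$ indices $i\in(r-g_\ell,r]$ have $X_i\in I_2\cup I_4$.

For $\rho\in[n]$, let $\mathcal P_\rho$ be the set of pairs with $r\in[n]$ and $r\equiv\rho\pmod{g_\ell}$. Each level contributes $H$ pairs, so $|\mathcal P_\rho|=n$.

**Step 2: Fixed signs.** Fix $\sigma$ and $\rho$. Expose the points recursively from the root. At a node $I$, given which indices lie in $I$:

1. reveal whether each lies in $I_1$, in $I_3$, or in $I_2\cup I_4$;
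2. expose $I_1$ and $I_3$ recursively;
3. reveal, in order of index, the fair bits that choose between $I_2$ and $I_4$;
4. expose $I_2$ and $I_4$ recursively.

Examine $(I,r)\in\mathcal P_\rho$ during the third stage at $I$, once the bits with index at most $r$ are known. Condition on the information available in that stage just before the bits in $(r-g_\ell,r]$. It determines the status of all earlier pairs, the value $G_I(r)$, and whether $(I,r)$ is rich.

If the pair is rich, then by (3), $\Delta_I(r)/\theta$ is a translate of a fair binomial variable with at least $h/4$ trials. Each atom has mass at most $2/\sqrt h$. For large $h$, the pair is therefore flat with conditional probability at most $(2\kappa\sqrt h+1)\cdot2/\sqrt h\le5\kappa$.

Consequently, any $j$ specified pairs are all rich and flat with probability at most $(5\kappa)^j$.

**Step 3: All signs.** Take a union bound over sign vectors and subsets of $\mathcal P_\rho$. Except with probability $4^n(5\kappa)^{n/100}=2^{-n}$, every $\sigma$ leaves fewer than $n/100$ pairs of $\mathcal P_\rho$ rich and flat.

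Choose $\rho$ uniformly, and then a uniform pair in $\mathcal P_\rho$. This gives a uniform level, a uniform node at that level, and an independent uniform $r\in[n]$. We have $r<g_\ell$ with probability at most $1/h$. Otherwise the count defining richness is binomial with mean $h/2$, and is below $h/4$ with probability at most $e^{-h/16}$. For large $h$, the pair is thus flat with probability at most

$$1/100+2^{-n}+1/h+e^{-h/16}\le1/50.$$

By Markov's inequality, with probability at least $24/25$ over $(X,R)$, the fraction of flat nodes, averaged over levels, is at most $1/2$. Since $\ln\cosh x\ge x^2/4$ on $[0,1]$, inequality (2) then gives $\psi(F_R)\ge\kappa^2\theta^2h^2/64$. $\square$

### B.2 MANY PHASES

Run $m$ phases. Phase $j$ draws fresh $(X^j,R_j)$ as above. Its signs are a function of $X^j$ and the earlier phases, and define $F^j=F_{R_j}$. The phase ends by drawing an independent uniform $z_j\in[H]$. Let

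$$M_j=\sum_{i\le j}\big(F^i(z_i)-\operatorname{avg}F^i\big).$$

This is a martingale. Enlarge $h_0$ so that $c_0h_0\ge4\ln4$.

**Lemma 4.** *For $h\ge h_0$ and $a=(c_0/8)\sqrt m\,h^{3/2}$, we have $\mathbb E(M_m-a)_+\ge a\,8^{-h}$.*

*Proof.* Set $\theta=(mh)^{-1/2}$ and $\Phi_j=\exp\big(\theta M_j-\sum_{i\le j}\psi(F^i)\big)$. Then

$$\Phi_j/\Phi_{j-1}=e^{\theta F^j(z_j)}\big/\operatorname{avg}e^{\theta F^j}\le H,$$

and this ratio has mean one over $z_j$. Let $\mathbb Q$ be the probability measure with density $\Phi_m$. Under $\mathbb Q$, the pair $(X^j,R_j)$ keeps its law given the earlier phases.

By Lemma 3 and Markov's inequality, with $\mathbb Q$-probability at least $23/25$, at least half of the phases have $\psi(F^j)\ge c_0\theta^2h^2$. In that case $\sum_j\psi(F^j)\ge c_0h/2$. Also $\mathbb Q[\Phi_m<1/4]\le1/4$. So with $\mathbb Q$-probability at least $1/2$,

$$\theta M_m\ge c_0h/2-\ln4\ge c_0h/4=2a\theta.$$

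Let $J$ be the first $j$ with $M_j\ge2a$. On $\{J\le m\}$ we have $\Phi_J\le H\Phi_{J-1}\le4^he^{c_0h/4}$. Hence, under the original measure,

$$\Pr[J\le m]\ge\tfrac12\,4^{-h}e^{-c_0h/4}\ge8^{-h}.$$

Optional stopping for the submartingale $(M_j-a)_+$ completes the proof. $\square$

### B.3 PROOF OF THEOREM 3

**Step 1: Parameters.** Let $c_1=32^{-h_0}$, and set

$$h=\max\{h_0,\lfloor c_1\log(k/L)\rfloor\},\qquad m=\lfloor c_1L/h\rfloor,\qquad\nu=mn.$$

Since $L\ge\log k$, for large $k$ we have $m\ge1$ and $c_1L/2\le mh\le c_1L$. It follows that

$$8^h\nu=mh\,32^h\le k,\qquad 8\nu H^m\le2^{8mh}\le\lambda,\qquad a\ge c\sqrt L\log(2k/L).\tag{4}$$

For large $k$ we also have $a\ge7$.

**Step 2: The sequences.** The horizon consists of $K=\lfloor2(k-\nu)\rfloor$ initial rounds, then $m$ phases of $n$ rounds, then *slots* of $2\nu$ rounds each. There are $H$ *early* slots indexed by $[H]$, followed by *late* slots indexed by $[H]^m$ in lexicographic order. By (4), the horizon is at most $2k+4\nu H^m\le\lambda$, so all durations below are allowed.

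- **Base requests** arrive in the initial rounds. They have reward $1$ and last to the end of the horizon, whatever size they receive.
- **Test requests** arrive in the first $R_j$ rounds of phase $j$ and have reward $2k$. Given size $1$ (*fast*), request $i$ ends with early slot $X^j_i$. Given any smaller size (*slow*), it ends with the last late slot whose index begins with $(z_1,\dots,z_{j-1},X^j_i)$.
- **Probe requests** have reward $4k^2$. They arrive in a single slot and end with that slot, whatever size they receive.

All other requests are null. The fractional policy gives base and probe requests size $1/2$. It splits each test request equally between sizes $1$ and $1/2$.

The number of probes is the largest that keeps the fractional load in their slot at most $k$. Since $k-K/2<\nu+1/2$, this number is at most $2\nu$. The fractional load in the last round of that slot exceeds $k-1/2$.

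The family consists of all these sequences and their truncations, padded with null requests. The fractional policy is online and feasible on the family, and it rejects everything once the input leaves the family. Offline, all requests can be served integrally: give each test request whichever of the two sizes uses less capacity in the probed slot. Outside that slot the load is at most $K/2+\nu\le k$.

**Step 3: Few requests are rejected.** Consider an $(s,\varepsilon)$-simulation. Let $d_1,d_2,d_3$ count its rejected base, test and probe requests. Apply its guarantee to the sequence truncated after the base requests, to the one truncated after the tests, and to the full sequence. Since the policy is online, for every sequence,

$$\mathbb Ed_1\le2\varepsilon k,\qquad\mathbb Ed_2\le\varepsilon(\nu+1),\qquad\mathbb Ed_3\le\varepsilon(2\nu+1).\tag{5}$$

**Step 4: Loads control the martingale.** Fix the policy's random seed, which fixes $d_1$, and draw the phases as in B.2. Give a test request sign $-1$ if it is run fast, and $+1$ otherwise. Define all $n$ signs of phase $j$ by what the policy would do if $R_j=n$. They depend only on $X^j$ and the earlier phases, so Lemma 4 applies.

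Suppose each test request were run at size $1$ or $1/2$ according to its sign. Let $Z(\cdot)$ be the resulting test load in a slot, minus the fractional test load. For the late slot $\mathbf z=(z_1,\dots,z_m)$ and an early slot $e$,

$$Z(\mathbf z)=\frac14\sum_jF^j(z_j),\qquad Z(e)=\frac14\sum_jF^j(1)-\frac12\sum_jF^j(e).$$

Therefore

$$\frac{M_m}8=\frac12Z(\mathbf z)+\frac14\operatorname{avg}_eZ(e)+\frac14Z(1).\tag{6}$$

This is where flexibility is used: it makes the martingale a convex combination of excess loads.

Any slot may be probed, and this choice does not affect the test decisions. Feasibility in the last round of the probed slot gives $Z\le s+\frac12+\frac12(d_1+d_2+d_3)$ for that slot. Let $\bar d_3$ be the average of $d_3$ over probed slots, with the weights in (6). Then

$$M_m\le8s+4+4(d_1+d_2+\bar d_3).$$

**Step 5: Conclusion.** If $8s+4+16\varepsilon k>a$, then $s+\varepsilon k\ge(a-4)/16\ge a/40$.

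Otherwise, by (5), with probability at least $1/2$ the seed satisfies $d_1\le4\varepsilon k$. For such seeds, $(M_m-a)_+\le4(d_2+\bar d_3)$. Lemma 4 and (5) give

$$\tfrac12\,a\,8^{-h}\le4\,\mathbb E(d_2+\bar d_3)\le20\varepsilon\nu.$$

By (4), $\varepsilon k\ge a/40$. In both cases, the last inequality in (4) proves the theorem. $\square$

### B.4 PROOF OF THEOREM 4

**Step 1: A common construction.** We use parameters $n,H$ chosen below, and all sizes are one. First come $\lfloor k\rfloor-n$ base requests of reward $1$, lasting to the end of the horizon. The next $n$ rounds hold up to $n$ test requests. They are followed by $H$ slots of $n$ rounds each.

Test request $i$ ends with slot $X_i$ and has reward $kg_i$, where $g_i\ge1$. A probe of slot $z$ consists of $\lfloor n-\frac12|\{i:X_i\ge z\}|\rfloor$ requests that arrive in that slot and end with it. Their common reward is at least $H$ times the largest possible total of all other rewards.

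The fractional policy accepts half of each test request and all of the others. This is feasible, and its load at the end of the probed slot exceeds $k-2$. As before, it rejects everything once the input departs from this pattern.

Let $\sigma_i=+1$ if a simulation accepts test request $i$, and $-1$ otherwise. Put $F(z)=\sum_i\sigma_i\mathbb I\{X_i\ge z\}$. Let $d_1$ count the rejected base requests, and let $d_3(z)$ count the rejected probes when slot $z$ is probed. Feasibility gives

$$F(z)\le2\big(s+2+d_1+d_3(z)\big).\tag{7}$$

Applying the guarantee after the base requests, after the tests, and after the probe gives, for every fixed sequence,

$$\mathbb Ed_1\le\varepsilon k,\qquad\mathbb E\sum_i\sigma_ig_i\ge-\varepsilon\Big(2+\sum_ig_i\Big),\qquad\mathbb Ed_3(z)\le\varepsilon n+1/H.\tag{8}$$

**Step 2: The term $\log^{3/2}k$.** Let $h=\lfloor(\log k)/6\rfloor$. Draw $R$ tests as in B.1, and let $g_i=X_i$. Then $nH\le k$, so the horizon is at most $2k\le\lambda$.

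Since $\operatorname{avg}F=\sum_i\sigma_iX_i/H$, (8) gives $\mathbb E\operatorname{avg}F\ge-\varepsilon(n+1)\ge-\varepsilon k$. Bounding $\max_zd_3(z)$ by $\sum_zd_3(z)$ in (7) gives $\mathbb E\max F\le2s+6+4\varepsilon k$. Apply Lemma 3 for each seed, with $\theta=h^{-1/2}$ and the signs extended as in B.3. We obtain

$$\tfrac{24}{25}c_0h^{3/2}\le\mathbb E(\max F-\operatorname{avg}F)\le2s+6+5\varepsilon k.$$

**Step 3: The term $\sqrt L$.** Let $n=\lfloor L/4\rfloor$, $H=2^n$ and $g_i=1$. The horizon is at most $k+\sqrt\lambda\le\lambda$. Index the slots by $\{0,1\}^n$ lexicographically, and draw a uniform word $b$. Test request $i$ ends with the last slot whose index begins with $(b_1,\dots,b_{i-1},0)$.

All tests cover the first slot $\mathbf0$, and test $i$ covers slot $b$ exactly when $b_i=0$. Hence

$$M:=2F(b)-F(\mathbf0)=\sum_i\sigma_i(1-2b_i).$$

Given the seed, $\sigma_i$ depends only on $b_1,\dots,b_{i-1}$. So $M$ is a sum of $n$ independent uniform signs, and Khintchine's inequality gives $\mathbb EM_+\ge\sqrt{n/8}$.

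Let $A=2(s+3+2\varepsilon k)$. By (7) and (8), both $\mathbb EF(b)_+$ and $\mathbb EF(\mathbf0)_+$ are at most $A$, and $\mathbb EF(\mathbf0)\ge-A$. Thus $\mathbb EF(\mathbf0)_-\le2A$, and $\sqrt{n/8}\le\mathbb EM_+\le4A$.

For large $k$, the stronger of the two constructions proves the theorem. $\square$

## C PROOFS FOR RESULTS IN SECTION 6

By Theorem 1, it suffices in each part of Theorem 5 to construct a fractional policy.

**Part (a).** Run the given algorithm on the repeated sequence. Let $y_t$ be the average of the laws of its decisions on the $K$ copies of request $t$. This policy is online and feasible at the original capacities, and it earns $1/K$ times the algorithm's expected reward. The repeated instance has optimum at least $K\cdot\mathrm{OPT}$, so $y$ earns at least $\mathrm{OPT}/\alpha$.

**Part (b).** List the options of request $t$ as $o_1,o_2,\dots$, and set $\theta_1=1$. While options remain and $\theta_j>0$, offer $o_j$ scaled by $\theta_j$ to the binary algorithm. If its unconditional acceptance probability is $p_j$, set

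$$y_t(o_j)=\theta_jp_j,\qquad\theta_{j+1}=\theta_j(1-p_j).$$

The offered sequence does not depend on the algorithm's random choices. The loads and the reward $W$ of $y$ equal the algorithm's expected loads and reward, so $y$ is a fractional policy.

Let $|y_t|$ be the total mass of $y_t$. Every option of request $t$ is offered at scale at least $1-|y_t|$, where an omitted option has scale zero. The offered versions of the options chosen by the offline optimum are jointly feasible. Hence

$$\alpha W\ge\sum_{t\text{ served by OPT}}f_t\,(1-|y_t|)\ge\mathrm{OPT}-W,$$

which gives $W\ge\mathrm{OPT}/(\alpha+1)$. $\square$
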